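# Tight Relaxations for Mixed-Integer Optimal Control Problems With State-Dependent Switches

Claude

*Autonomous unpublished manuscript*

**Abstract** For Lipschitz dynamics, convexification with respect to the binary controls describes exactly what can be approximated by switching. This fails if the right hand side also jumps on switching surfaces in the state space. We determine the correct relaxation for bounded, piecewise continuous systems with any finite number of transversal or affine switching surfaces. Its velocities are the mean velocities of infinitesimal loops around the surfaces. We prove, without any controllability assumption, that its trajectories are exactly the limits of binary trajectories whose residual in the differential equation tends to zero. The residual can be removed if the system is controllable normal to the surfaces and its tangential velocity sets are Lipschitz. The relaxation then yields the maximal lower bound for problems with a free end point. For purely discrete controls there is a sharp threshold. Where at most two surfaces meet, the relaxed velocities are given by an explicit finite system of linear constraints. Where three meet, they need not form a semialgebraic set. For disjoint surfaces, Lipschitz data, unconstrained discrete controls and normal controllability, we give a rounding procedure with $N$ switches and error $O(1/N)$.

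**Keywords** Optimal control · Mixed-integer programming · Hybrid systems · Sliding modes

**Mathematics Subject Classification** 49J45 · 34A36 · 90C11

## 1 Introduction

Picture a machine with two switches. We operate the first one, say a gear lever. The second one operates itself whenever the state passes a threshold, as with dry friction or a relay. By moving the lever quickly we can hold the state at the threshold and make both switches chatter. *Which motions can be produced in this way?* The answer determines the best lower bound for a mixed-integer optimal control problem (MIOCP) with both *controllable* and *state-dependent* switches.

For controllable switches alone, Sager, Bock and Reinelt [22] showed that convexification with respect to the binary controls leaves no integer gap. The result is a relative of the Filippov–Ważewski theorem [3] and requires a right hand side that is Lipschitz in the state. It was made quantitative in [21]. Constraints that depend on the binary controls, left open in [22], are treated up to a tolerance in [18]. The case study of [22], a subway train, lies outside this theory. Its right hand side jumps at three velocities, and the order in which these are passed is prescribed by hand.

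A general way to handle such jumps is to regard them as further binary controls and to relax these as well, see [9] and, for a related idea, [23]. This yields the convex hull of all one-sided velocities. The hull is the right limit if a state-dependent switch may take the wrong position near its threshold, compare [16]. If the switch obeys its rule, the hull can be much too large. Relaxation theorems for state constraints [4,15] and for hybrid inclusions [11] give conditions under which the ordinary convex hull is correct. They do not say what replaces it otherwise.

Control systems on stratified domains are studied in [7,10], starting from convex velocity sets, and through discontinuous Hamilton–Jacobi equations in [5,6,17]. The latter theory is closest to our subject. For one surface, and under controllability, it shows that the two sides contribute their tangential velocities separately. Our formula (12) for one surface is a counterpart of this fact. Abstract integral representations for relaxed functionals with discontinuous state dependence are given in [2]. To our knowledge, the relaxed system has not been determined for intersecting surfaces or without controllability.

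We treat any finite number of transversal or affine surfaces. In section 3 we define a convex velocity set $G(x)$ by loops of a frozen system. We prove that $\dot x\in G(x)$ describes exactly the limits of binary trajectories with vanishing residual. The switching rules and the path constraints hold exactly along the approximations. The main difficulty is that a trajectory may move around an intersection of surfaces on many scales at once, with no control available to close it up. Under a controllability and a Lipschitz condition we then remove the residual.

In section 4 we show that, for purely discrete controls, $G(x)$ has a finite linear description where at most two surfaces meet. For three surfaces no finite polynomial description exists in general. We also give a rounding procedure for disjoint surfaces under normal controllability. Section 5 returns to the questions raised by [22].

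Several tools are borrowed. Measures on rescaled profiles are used in [1], the Baire category argument follows [19], and the potentials of section 4.1 are modeled on critical subsolutions [13]. The formulation of section 4.2 resembles the flow relaxations of [20].

## 2 Problem formulation

Let $\sigma_1,\dots,\sigma_k:\mathbb R^{n_x}\to\mathbb R$ be $C^2$ *switching functions*. An index $j$ is *active* at $x$ if $\sigma_j(x)=0$. We assume throughout that either the active gradients are linearly independent at every point, or all $\sigma_j$ are affine and nonconstant. In both cases each point $x$ has a local $C^2$ chart $\Psi$ with

$$\Psi(0)=x,\qquad \Psi'(0)=I,\qquad \sigma_j(\Psi(\xi))=\nabla\sigma_j(x)\cdot\xi\quad\text{for active } j. \tag{1}$$

Let $s(x)\in\{-,0,+\}^k$ be the sign vector of $\sigma(x)$. We consider only sign vectors $s$ that occur, and call $\Sigma_s=\{x:s(x)=s\}$ a *stratum*. Sign vectors without zeros are *regions* and are denoted by $r$. We write $s'\succeq s$ if $s'_j=s_j$ whenever $s_j\ne0$, and call $s$ *adjacent* to $x$ if $s\succeq s(x)$. Put

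$$T_s(x)=\{v:\nabla\sigma_j(x)\cdot v=0\text{ whenever }s_j=0\},\qquad T(x)=T_{s(x)}(x),$$

and let $d(x)$ be the codimension of $T(x)$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence every Lipschitz curve satisfies

$$\dot x(t)\in T(x(t))\quad\text{almost everywhere.} \tag{2}$$

The discrete control $w$ selects one of finitely many *modes* $i$, for instance the assignments of a binary vector. A continuous control $u$ with values in a compact set $U$ may be present. For each mode and region there is a continuous function $f_{i,r}:\mathbb R^{n_x}\times U\to\mathbb R^{n_x}$, bounded in norm by $M$. Each mode may carry its own *path constraints* of the form $\sigma_j\ge0$ or $\sigma_j\le0$. Let $W(s)$ be the set of modes that are allowed on $\Sigma_s$. The binary problem is

$$\min_{x,w,u}\ E(x(t_f)) \tag{3a}$$

subject to the differential equation in the sense of Filippov [14],

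$$\dot x(t)\in\operatorname{conv}\{f_{w(t),r}(x(t),u(t)):r\succeq s(x(t))\},\qquad w(t)\in W(s(x(t))), \tag{3b}$$

and the boundary conditions

$$x(t_0)=x_0,\qquad x(t_f)\in X_f. \tag{3c}$$

Here $E$ is continuous, $X_f$ is closed and the controls are measurable. If a control has several trajectories, all of them are admitted. Lagrange terms, including discontinuous ones, can be written as additional states.

We collect all velocities in the sets

$$F_s(x)=\bigcup_{i\in W(s),\,u\in U}\operatorname{conv}\{f_{i,r}(x,u):r\succeq s\},\qquad F(x)=F_{s(x)}(x),$$

and the tangential ones in $V_s(x)=F_s(x)\cap T_s(x)$. Each $F_s$ is either identically empty or continuous with compact values. Since $F_{s'}\subset F_s$ for $s'\succeq s$, the graph of $F$ is closed. By measurable selection [3], the trajectories of (3b) are the solutions of $\dot x\in F(x)$.

**Definition 1 (Trajectories and residual)**
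*The residual of a Lipschitz curve $x$ is $\operatorname{dist}(\dot x(t),F(x(t)))$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$. The curve is an $\varepsilon$-trajectory if its residual is at most $\varepsilon$ almost everywhere, and a binary trajectory if this holds with $\varepsilon=0$. Its defect is*

$$D(x)=\int\min\{1,\operatorname{dist}(\dot x,F(x))\}\,dt .$$

*We write $\Phi^\varepsilon$ and $\Phi^{\rm B}$ for the infimum of (3a) over $\varepsilon$-trajectories and over binary trajectories, respectively, that satisfy (3c).*

## 3 Determining lower bounds

### 3.1 Convexification on the switching surfaces

Two relaxations suggest themselves. One may form the convex combinations $\sum_i\alpha_if_{i,r}$ as in [22] and take their Filippov solutions. Or one may use the hull $\dot x\in\operatorname{conv}F(x)$. Neither is tight.

**Example 2** Let $x=(y,z)$, $\sigma=y$ and $x(0)=0$, and minimize $z(1)$. There are two modes, with

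$$f_{1,+}=(-1,1),\quad f_{1,-}=(3,-3),\qquad f_{2,+}=(-3,-3),\quad f_{2,-}=(1,1).$$

Both modes slide on $y=0$ with $\dot z=0$, so $\Phi^{\rm B}=0$. The combination with $\alpha_1=\alpha_2=\frac12$ slides with $\dot z=-1$. The hull even contains $\frac12(f_{1,-}+f_{2,+})=(0,-3)$. No rounding strategy, on any grid, comes close to either value.

The correct relaxation has to take into account how a trajectory gets from one region to the next. We do this in a local model.

**Definition 3 (Frozen system)**
*The frozen system at $x$ is $\dot\xi\in F_s(x)$, where $s$ depends on $\xi$ through $s_j=\operatorname{sgn}(\nabla\sigma_j(x)\cdot\xi)$ for active $j$ and $s_j=s_j(x)$ otherwise.*

This is again a system as in section 2, with linear switching functions and constant data. We write $\xi=(y,z)\in T(x)^\perp\times T(x)$, and $v_y$ for the normal component of a vector $v$. The strata are the sets $C_s\times T(x)$ with relatively open convex cones $C_s$. Points with $y\neq0$ have codimension less than $d(x)$. Translations along $T(x)$ and the scalings $\xi\mapsto\lambda\xi(\cdot/\lambda)$ preserve the residual.

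**Definition 4 (Relaxed problem)**
*A loop at $x$ is a Lipschitz curve $\xi:[0,L]\to\mathbb R^{n_x}$, $L>0$, with both end points in $T(x)$. Its mean velocity is $(\xi(L)-\xi(0))/L$. Let $G_\varepsilon(x)$ be the closure of the set of mean velocities of all loops that are $\varepsilon$-trajectories of the frozen system, and let*

$$G(x)=\bigcap_{\varepsilon>0}G_\varepsilon(x).$$

*A relaxed trajectory is a Lipschitz solution of $\dot x\in G(x)$. We write $\Phi^{\rm R}$ for the infimum of (3a) over the relaxed trajectories that satisfy (3c).*

Scaled loops can be concatenated, so $G_\varepsilon(x)$ and $G(x)$ are compact convex subsets of $T(x)$, possibly empty. They contain $F(x)\cap T(x)$. Away from the surfaces every curve is a loop and $G(x)=\operatorname{conv}F(x)$, so we recover the usual convexification. In a frozen system, $G$ depends on the sign vector only, and its value at $0$ is $G(x)$.

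### 3.2 Bounds

We first approximate relaxed trajectories. Then we show that there are no other limits.

**Theorem 5 (Approximation)**
*Let $x:[a,b]\to\mathbb R^{n_x}$ be Lipschitz with $\operatorname{dist}(\dot x,G(x))\le\eta$ almost everywhere, where $\eta\ge0$. For every $\varepsilon>0$ there is an $(\eta+\varepsilon)$-trajectory $\bar x$ with the same end points and $\|\bar x-x\|_\infty\le\varepsilon$.*

**Proof.** A subset of $\mathbb R$ has only countably many points that are isolated from the right. So for almost every $t$ the following holds. The derivative $v=\dot x(t)$ exists, lies in $T=T(x(t))$ and has distance at most $\eta$ from $G(x(t))$. Moreover, there are arbitrarily small $h>0$ with $s(x(t+h))=s(x(t))$.

Fix such a $t$. Adding $\theta\mapsto\theta e$ with $e\in T$ to a curve does not change its sign vectors in the frozen system, and it increases the residual by at most $|e|$. Hence the frozen system has an $(\eta+\varepsilon/2)$-trajectory $\xi$ on $[0,1]$ from $0$ to $v$. Take the chart (1) at $x(t)$. For $h$ as above, $v_h=\Psi^{-1}(x(t+h))/h$ lies in $T$ and tends to $v$. The curve

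$$\bar x(t+h\theta)=\Psi\big(h\xi(\theta)+h\theta(v_h-v)\big),\qquad 0\le\theta\le1, \tag{4}$$

joins $x(t)$ to $x(t+h)$ and has the same sign vectors as $\xi$. Its velocity is $\dot\xi(\theta)+o(1)$ as $h\to0$, uniformly in $\theta$. Since the $F_s$ are continuous, it is an $(\eta+\varepsilon)$-trajectory for small $h$.

By Vitali's theorem 15, countably many disjoint intervals of this kind, all shorter than a given $h_0$, cover almost all of $[a,b]$. Let $g$ be the bounded function that equals the velocity of (4) on each of them. It has the same integral as $\dot x$ over each interval. Therefore $x(a)+\int_a^tg$ coincides with (4) on every interval and ends at $x(b)$. Its distance from $x$ is $O(h_0)$. ∎

**Theorem 6 (Limits of approximate trajectories)**
*Let the curves $x_n:[a,b]\to\mathbb R^{n_x}$ have a common Lipschitz constant and converge uniformly to $x$. If $D(x_n)\to0$, then $x$ is a relaxed trajectory.*

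**Proof.** We show that $\dot x(t)\in G(x(t))$ for almost every $t$ with $d(x(t))=d$. We use induction on $d$, for all systems of section 2 simultaneously.

1. *Blow-up.* Fix $t<b$ with $d(x(t))=d$ such that $v=\dot x(t)$ exists and lies in $T=T(x(t))$. Consider the curves $\theta\mapsto\Psi^{-1}(x_n(t+h\theta))/h$ on $[0,1]$. Let $h\to0$, and let $n\to\infty$ so fast that $(\|x_n-x\|_\infty+D(x_n))/h\to0$. After renumbering we obtain curves $\xi_n=(y_n,z_n)$ with a common Lipschitz constant $\Lambda\ge1$ that converge uniformly to $\theta\mapsto\theta v$. By (1) and the continuity of the $F_s$, their defects in the frozen system tend to zero.

   From now on $F$, $G$ and $D$ refer to the frozen system. Since $y_n\to0$, we may add straight pieces of vanishing duration so that $y_n$ is zero at both ends.

   Suppose that $v\notin G(0)$. Then $v\notin G_{2\varepsilon}(0)$ for some $\varepsilon>0$. There is an affine function $\ell(v')=p\cdot v'-\gamma$ on $T$ with
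   $$\ell(v)>0,\qquad \ell\le0\ \text{ on }G_{2\varepsilon}(0). \tag{5}$$
   If $G_{2\varepsilon}(0)$ is empty we take $\ell\equiv1$. We have $\int\ell(\dot z_n)\,d\theta\to\ell(v)$. We will construct a loop that contradicts (5).

2. *The time spent in $T$ does not contribute.* We have $\ell\le0$ on $F(0)\cap T$. By compactness, for each $\delta>0$ there is a $C_\delta$ with
   $$\ell(v')\le\delta+C_\delta\min\{1,\operatorname{dist}(v',F(0))\}\qquad\text{for }v'\in T,\ |v'|\le\Lambda .$$
   By (2), the integral of $\ell(\dot z_n)$ over $\{y_n=0\}$ thus has upper limit at most zero. Let $O_n=\{\theta:y_n(\theta)\ne0\}$. Along a subsequence,
   $$m_n=\int_{O_n}\ell(\dot z_n)\,d\theta\to m\ge\ell(v)>0 .$$
   For $d=0$ the set $O_n$ is empty, and this contradiction starts the induction.

3. *An intrinsic clock.* For $\theta\in O_n$ let $\theta_\tau$ solve $d\theta_\tau/d\tau=|y_n(\theta_\tau)|$ with $\theta_0=\theta$. The function $|y_n|$ is Lipschitz and vanishes at the ends of each component of $O_n$. So $\theta_\tau$ exists for all $\tau\in\mathbb R$, and $\theta\mapsto\theta_\tau$ maps each component bijectively onto itself. Differentiating $\int_\theta^{\theta_\tau}|y_n|^{-1}=\tau$ shows that this map has derivative $|y_n(\theta_\tau)|/|y_n(\theta)|$.

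   Let $\rho_n$ be the integrand of $D(\xi_n)$. The *profile* of $\xi_n$ seen from $\theta$ is the function
   $$(Y,Z,Q)(\tau)=\frac1{|y_n(\theta)|}\Big(y_n(\theta_\tau),\ z_n(\theta_\tau)-z_n(\theta),\ \int_\theta^{\theta_\tau}\rho_n\Big),\qquad\tau\in\mathbb R .$$
   It satisfies
   $$|Y(0)|=1,\quad Z(0)=0,\quad Q(0)=0,\quad |(Y',Z')|\le\Lambda|Y|,\quad 0\le Q'\le|Y| .$$
   These conditions imply $e^{-\Lambda|\tau|}\le|Y(\tau)|\le e^{\Lambda|\tau|}$. They define a compact metrizable space $\Omega$ under locally uniform convergence. For every bounded measurable $q$ and every $\tau$, substitution gives
   $$\int_{O_n}q(\theta_\tau)\,|Y(\tau)|\,d\theta=\int_{O_n}q(\theta)\,d\theta . \tag{6}$$

4. *Selection of a profile.* The profile depends continuously on $\theta$. Let $\nu_n$ be the image in $\Omega$ of Lebesgue measure on $O_n$. A subsequence converges weakly to a finite measure $\nu$. Put
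   $$P(\tau)=p\cdot Z(\tau)-\gamma\int_0^\tau|Y| .$$
   Then $|P'|\le C|Y|$ on $\Omega$. For profiles of $\xi_n$ we have $P'=\ell(\dot z_n(\theta_\tau))|Y|$ and $Q'=\rho_n(\theta_\tau)|Y|$. We apply (6) with $q=1$, $q=\ell(\dot z_n)$ and $q=\rho_n$, integrate the last two identities in $\tau$, and pass to the limit. For all $\tau<\tau'$ this gives
   $$\int|Y(\tau)|\,d\nu=\nu(\Omega),\qquad \int\big(P(\tau')-P(\tau)\big)\,d\nu=m(\tau'-\tau),\qquad \int\big(Q(\tau')-Q(\tau)\big)\,d\nu=0 .$$
   By the third identity, $Q\equiv0$ for $\nu$-almost every profile. The second says that
   $$\iint\lambda(\tau)P'(\tau)\,d\tau\,d\nu=m\int\lambda(\tau)\,d\tau$$
   for step functions $\lambda$. By the first, this extends to all $\lambda\in L^1(\mathbb R)$, and $\iint|\lambda||Y|\,d\tau\,d\nu$ is finite. We take $\lambda(\tau)=e^{-\varepsilon|\tau|}$. Since $m>0$, there is a profile in the support of $\nu$ with
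   $$Q\equiv0,\qquad L:=\int_{\mathbb R}\lambda|Y|\,d\tau<\infty,\qquad\int_{\mathbb R}\lambda P'\,d\tau>0. \tag{7}$$

5. *The profile is relaxed.* As it lies in the support of $\nu$, our profile is a limit of profiles $(Y_n,Z_n,Q_n)$ of the curves $\xi_n$. Parametrized by the time $\int_0^\tau|Y_n|$, the curve $(Y_n,Z_n)$ is a scaled piece of $\xi_n$, translated along $T$. Its defect on a bounded $\tau$-interval is the increment of $Q_n$, which tends to zero. These curves are $\Lambda$-Lipschitz and converge locally uniformly to $(Y,Z)$, parametrized by $\int_0^\tau|Y|$. Since $Y$ never vanishes, all points of the limit have codimension less than $d$. The induction hypothesis yields
   $$(Y',Z')/|Y|\in G(Y,Z)\qquad\text{for almost every }\tau. \tag{8}$$

6. *Closing the profile to a loop.* Define a curve $(y,z)$ with time variable $t\in(0,L)$ by
   $$t=\int_{-\infty}^\tau\lambda|Y|,\qquad y=\lambda(\tau)Y(\tau),\qquad z=\int_{-\infty}^\tau\lambda Z' .$$
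   It has the same sign vectors as $(Y,Z)$, and
   $$\frac{d(y,z)}{dt}=\frac{(Y',Z')}{|Y|}-\varepsilon\operatorname{sgn}(\tau)\frac{(Y,0)}{|Y|}.$$
   So it is Lipschitz, and by (8) its velocity has distance at most $\varepsilon$ from $G$. The limits of $y$ at both ends exist, and they are zero because $\lambda|Y|$ is integrable. Thus the curve is a loop. Theorem 5 gives a $2\varepsilon$-trajectory with the same end points, so $z(L)/L\in G_{2\varepsilon}(0)$. But $L\,\ell(z(L)/L)=\int\lambda P'>0$ by (7). This contradicts (5). ∎

Together, the two theorems give the main result of this section.

**Theorem 7 (Comparison of solutions)**
*For a curve $x$ on $[t_0,t_f]$ the following are equivalent.*

(a) *$x$ is a relaxed trajectory.*

(b) *$x$ is a uniform limit of $\varepsilon_n$-trajectories with the same end points, where $\varepsilon_n\to0$.*

(c) *$x$ is a uniform limit of curves with a common Lipschitz constant and with defects tending to zero.*

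*The relaxed trajectories with a given initial value form a compact set. The value $\Phi^{\rm R}$ is attained if it is finite, and*

$$\lim_{\varepsilon\downarrow0}\Phi^\varepsilon=\Phi^{\rm R}\le\Phi^{\rm B}.$$

**Proof.** Theorem 5 shows that (a) implies (b), which implies (c). Theorem 6 shows that (c) implies (a). A diagonal argument now shows that uniform limits of relaxed trajectories are relaxed. Their speed is at most $M$, so compactness and attainment follow from the Arzelà–Ascoli theorem.

Binary trajectories satisfy (c), hence $\Phi^{\rm R}\le\Phi^{\rm B}$. By (b), $\Phi^\varepsilon\le\Phi^{\rm R}$. If the monotone limit of $\Phi^\varepsilon$ is finite, almost optimal $\varepsilon$-trajectories have a subsequence that converges to a feasible relaxed trajectory. This gives the reverse inequality. ∎

We record one consequence. For each region $r$ adjacent to $x$,

$$\operatorname{conv}F_r(x)\cap T(x)\ \subset\ G(x)\ \subset\ \operatorname{conv}F(x)\cap T(x). \tag{9}$$

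For $v$ in the left set and $\xi$ in region $r$ of the frozen system, the curves $\theta\mapsto\xi/n+\theta v$ are relaxed. So their limit is relaxed, which means $v\in G(x)$. The second inclusion holds because all velocity sets of the frozen system lie in $F(x)$.

### 3.3 Removing the residual

Some assumption is needed to conclude that $\Phi^{\rm R}=\Phi^{\rm B}$. Take $\dot x_1=\pm1$, $\dot x_2=x_1^2$, $\sigma=x_2$ and $x(0)=0$ on $[0,1]$, with running cost $1$ for $x_2>0$ and $0$ for $x_2<0$. Every binary trajectory has $x_2>0$ for $t>0$, so $\Phi^{\rm B}=1$. By (9), $\Phi^{\rm R}=0$.

We use the following conditions on an open set $O$.

**(C1)** Near each point of $O\cap\overline{\Sigma_s}$, the restriction of $V_s$ to $\overline{\Sigma_s}$ is either identically empty, or nonempty and Lipschitz in the Hausdorff metric.

**(C2)** For each $x\in O$ and each $s$ adjacent to $x$ with $F_s\ne\emptyset$, there is a region $r\succeq s$ such that the projection of $\operatorname{conv}F_r(x)$ to $T(x)^\perp$ is a neighborhood of $0$ in that space.

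**Theorem 8 (Maximal lower bound)**
*Assume (C1) and (C2). Every relaxed trajectory in $O$ is a uniform limit of binary trajectories with the same initial value. In particular $\Phi^{\rm B}=\Phi^{\rm R}$ if the end point is free and an optimal relaxed trajectory lies in $O$.*

**Proof.**

1. *Reduction.* Let $\mathcal X$ be the compact set of relaxed trajectories with the given initial value. The map $x\mapsto\dot x$ from $\mathcal X$ to $L^1$ is a pointwise limit of continuous maps, namely of difference quotients. By Baire's theorem 16, its points of continuity are dense. We will show:

   (∗) Every $x\in\mathcal X$ that lies in $O$ is a limit of curves $x_n\in\mathcal X$ with $D(x_n)\to0$.

   If $x$ is a point of continuity, a subsequence of the $\dot x_n$ then converges to $\dot x$ almost everywhere, with residuals tending to zero almost everywhere. As the graph of $F$ is closed, $x$ is binary. So (∗) proves the theorem.

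2. *Charts.* Cover $x$ by finitely many small charts (1) with coordinates $(y,z)$. The sets $F_s$, $V_s$ and $G$ transform with the derivative of the chart. We can choose the charts and constants $c,L,M'>0$ with the following properties. Velocities are bounded by $M'$. Each $V_s$ is empty or $L$-Lipschitz on its stratum. For the regions $r$ given by (C2) at the center, the $y$-components of $\operatorname{conv}F_r$ cover the ball of radius $c$ at every point of the chart.

   Put $\kappa=c/(2L)$. Divide $[t_0,t_f]$ into intervals $[a,b]$ of length at most $\kappa/(2(c+M'))$, each mapped by $x$ into one chart.

   Suppose that $p_n\to x(a)$ and $s(p_n)=s(x(a))$. We construct relaxed curves that start at $p_n$, converge to $x|_{[a,b]}$, have defects tending to zero, and end in the stratum of $x(b)$. Their durations will be at least $b-a$ and tend to $b-a$. Concatenating them and cutting off at $t_f$ proves (∗).

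3. *Alignment.* Let $s=s(x(a))$. By theorem 5 and the closedness of the graph of $F$, the set $F_s$ is nonempty. Move the $y$-coordinate of $p_n$ to that of $x(a)$ along a straight line with speed $c$. This line stays in the stratum. By theorem 17 we can choose $z$ with $(\dot y,\dot z)\in\operatorname{conv}F_r(y,z)$. The resulting piece is relaxed by (9), and its duration tends to zero. So we may assume that $p_n$ and $x(a)$ differ only in $z$.

4. *Tracking.* Take trajectories $\xi_n=(y_n,z_n)$ on $[a,b]$ as in theorem 7(b). By (2), compactness and (C1), the distance from $\dot\xi_n$ to $V_s(\xi_n)$, where $s=s(\xi_n)$, is almost everywhere at most some $\varepsilon_n'\to0$. Choose $\delta=\delta_n\to0$ so slowly that $\varepsilon'_n\le c\delta/2$ and that the initial error in $z$ is at most $\kappa\delta/2$.

   For $|z-z_n(t)|\le\kappa\delta$, let $K(t,z)$ be the set of all $\zeta$ with
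   $$(\dot y_n(t),\zeta)\in\operatorname{conv}V_s+\delta\,(\operatorname{conv}F_r\cap T_s),\qquad|\zeta-\dot z_n(t)|\le(c+M')\delta .$$
   All sets are evaluated at $(y_n(t),z)$. The set $K(t,z)$ is nonempty. Indeed, there is an $e\in V_s$ with $|e-\dot\xi_n(t)|\le\varepsilon_n'+L\kappa\delta\le c\delta$. There is also a $g\in\operatorname{conv}F_r$ with $g_y=(\dot y_n(t)-e_y)/\delta$. This $g$ lies in $T_s$, and the $z$-component of $e+\delta g$ belongs to $K(t,z)$.

   The map $K$ has compact convex values, is measurable in $t$ and has closed graph in $z$. Extend it to all $z$ by projecting $z$ onto the ball $|z-z_n(t)|\le\kappa\delta$. Theorem 17 gives a solution of $\dot z\in K(t,z)$ with the required initial value. By the choice of $b-a$, it stays in that ball.

   Now run through $(y_n,z)$ more slowly by the factor $1+\delta$. By (9) and the convexity of $G$, the resulting curve is relaxed. Its velocity is within $O(\delta)$ of $V_s$, so its defect is $O(\delta)$. Its final $y$-coordinate is that of $x(b)$. ∎

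**Remark 9** As in [22], the binary controls obtained here are measurable, and end point constraints are met up to any prescribed tolerance. The path constraints hold exactly.

For linearly independent gradients, Lipschitz data and no continuous controls, (C1) holds if sliding is nondegenerate. By this we mean that, on $\overline{\Sigma_s}$, the origin never lies on the boundary of the convex hull of the vectors $(\nabla\sigma_j\cdot f_{i,r})_{j:s_j=0}$, $r\succeq s$, of a single mode $i$. If the origin lies outside, the mode has no tangential velocity nearby. If it lies inside, a small normal error is removed by a proportionally small change of the weights.

## 4 Finite formulations and rounding

A direct method needs constraints that describe $G(x)$. We first characterize the valid inequalities, and then decide when finitely many constraints suffice.

### 4.1 Valid inequalities

Fix $x$ and work in the frozen system, with $T=T(x)$ and $V_s=V_s(x)$. Let $p\in T$ and $\gamma\in\mathbb R$. A *potential* for $(p,\gamma)$ is a Lipschitz function $\varphi:T^\perp\to\mathbb R$, positively homogeneous of degree one, such that

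$$\varphi(y+tv_y)-\varphi(y)\ge t\,(p\cdot v-\gamma)\qquad\text{if } t>0,\ v\in V_s,\ \text{ and } y,\ y+tv_y\in C_s . \tag{10}$$

Following a segment by a fine zigzag shows that (10) extends to $v\in\operatorname{conv}V_s$. By continuity it extends to end points in $\overline{C_s}$.

**Theorem 10 (Duality)**
*For all $p\in T$, and with $\max\emptyset=-\infty$,*

$$\max_{v\in G(x)}p\cdot v=\inf\{\gamma:\text{there is a potential for }(p,\gamma)\}.$$

**Proof.** Let $\varphi$ be a potential, and let the loop $\xi=(y,z)$ be an $\varepsilon$-trajectory. By (2) and compactness, $\dot\xi$ is almost everywhere within $o(1)$ of the current set $V_s$, uniformly as $\varepsilon\to0$. Since $\varphi$ is Lipschitz, (10) gives $\frac d{dt}\varphi(y)\ge p\cdot\dot\xi-\gamma-o(1)$ almost everywhere. Integrating over the loop and letting $\varepsilon\to0$ shows that $p\cdot v\le\gamma$ on $G(x)$.

Conversely, let $\gamma$ exceed the maximum. For a curve $\xi$ on $[0,L]$ with speed at most $M+1$, define its *gain* as

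$$p\cdot(\xi(L)-\xi(0))-\gamma L-K\,D(\xi).$$

For large $K$ no loop has positive gain. Otherwise there would be loops $\xi_n$ on $[0,1]$ with $D(\xi_n)\to0$ and mean velocities $v_n\to v$, where $p\cdot v\ge\gamma$. Concatenate $n$ copies of $\xi_n$, each scaled by $1/n$, starting from $0$. These curves have the same defects and converge to $\theta\mapsto\theta v$. Theorem 6 would give $v\in G(x)$, a contradiction.

Fix such a $K$, and let $\varphi(y)$ be the supremum of the gains of curves from $T$ to $y+T$. Then $\varphi(0)=0$. Appending straight segments gives $\varphi(y')\ge\varphi(y)-(|\gamma|+K)|y'-y|$, so $\varphi$ is finite and Lipschitz. Scaling gives homogeneity. Appending a segment with velocity $v\in V_s$ gives (10). ∎

### 4.2 One and two surfaces

Let $d(x)\in\{1,2\}$. The cones $C_s$ are the origin, finitely many rays and, if $d(x)=2$, sectors of angle less than $\pi$. We identify each ray with its unit vector $e$.

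Let the index set $\mathcal A$ contain the origin and each ray once. Let it contain each sector twice, as the two ordered pairs $(e,e')$ of its boundary rays. For $a\in\mathcal A$ let $V_a$ be the corresponding set $V_s$. For a vector $m_a$ tangent to that stratum, expand $(m_a)_y$ in the rays that lie in the closure of the cone. Denote the coefficients by $[m_a]_e$, and put $[m_a]_e=0$ for all other rays.

**Theorem 11 (Finite formulation)**
*If $d(x)\in\{1,2\}$, then $G(x)$ is the set of all sums $\sum_{a\in\mathcal A}m_a$ with*

$$m_a\in\mu_a\operatorname{conv}V_a,\qquad\mu_a\ge0,\qquad\sum_a\mu_a=1, \tag{11a}$$

$$\sum_a[m_a]_e=0\quad\text{for each ray }e, \tag{11b}$$

$$[m_a]_e\le0\le[m_a]_{e'}\quad\text{for each }a=(e,e'). \tag{11c}$$

*Indices with $V_a=\emptyset$ are omitted.*

**Proof.** Let (11) hold. By (11b) the sum lies in $T$. By (11c), each $(m_a)_y$ is the displacement from a point on one closed ray to a point on another or the same closed ray, both in the closure of the cone of $a$. For every potential, (10) and homogeneity give

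$$p\cdot m_a-\gamma\mu_a\le\sum_e[m_a]_e\,\varphi(e).$$

Summing over $a$ and using (11b), we get $p\cdot\sum_am_a\le\gamma$. By theorem 10 the sum belongs to $G(x)$.

Conversely, let $\xi=(y,z)$ be a loop on $[0,1]$ that is an $\varepsilon$-trajectory. Assign the times spent at the origin or on a ray to the corresponding index. Every maximal time interval spent in a sector begins and ends on the boundary of that sector. Its displacement therefore satisfies (11c) for at least one of the two orderings, and we assign the interval to such an ordering.

Let $\mu_a$ be the measure of the times assigned to $a$, and let $m_a$ be the integral of $\dot\xi$ over them. Then (11c) holds. So does (11a), with $V_a$ replaced by the set of vectors in $T_s(x)$ at distance at most $\varepsilon$ from $F_s(x)$.

Let $\chi_e$ be the continuous function that is linear on each cone, equals $1$ at $e$ and vanishes on the other rays. By (2),

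$$0=\int_0^1\frac d{dt}\chi_e(y)\,dt=\sum_a[m_a]_e ,$$

which is (11b). Letting $\varepsilon\to0$ and passing to a convergent subsequence proves the claim. ∎

Without continuous controls, (11) is a finite system of linear constraints. One writes $m_a=\sum_{i,r}\beta_{a,i,r}f_{i,r}(x)$ with nonnegative weights of sum $\mu_a$, and requires the partial sum of each mode to be tangent to the stratum. This takes four weights per mode for one surface, and twenty for two transversal surfaces.

For one surface without path constraints, put $a_i^\pm=\nabla\sigma(x)\cdot f_{i,\pm}(x)$. Then $G(x)$ consists of the vectors

$$\sum_{i,\pm}(\alpha_i^\pm+\beta_i^\pm)f_{i,\pm}(x),\qquad \alpha,\beta\ge0,\qquad\sum_{i,\pm}(\alpha_i^\pm+\beta_i^\pm)=1, \tag{12a}$$

subject to

$$\sum_i\alpha_i^+a_i^+=0,\qquad\sum_i\alpha_i^-a_i^-=0,\qquad\beta_i^+a_i^++\beta_i^-a_i^-=0\ \text{ for each }i. \tag{12b}$$

The hull relaxation imposes only the sum of the equations (12b). In example 2 they force $\alpha=0$ and give $G=\{0\}$, which closes the gap.

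### 4.3 Three surfaces

In the proof of theorem 11, a potential on an interface between two sectors was determined by a single number. With three surfaces the interfaces are two-dimensional cones, and the conclusion breaks down.

**Theorem 12 (No finite formulation)**
*There is a system in $\mathbb R^7$ with three coordinate hyperplanes as switching surfaces, nine modes and piecewise constant right hand sides for which $G(0)$ is not semialgebraic. It has no continuous controls or path constraints, and it satisfies (C1) and (C2) everywhere.*

By theorem 18, no finite system of polynomial constraints describes this set, even with finitely many auxiliary real or binary variables. This includes all linear and semidefinite formulations.

**Proof.**

1. *The system.* Let $x=(y_1,y_2,y_3,z_0,\dots,z_3)$ and $\sigma_j=y_j$, with $j$ taken modulo $3$. Each mode has a constant velocity $\dot y$ and a *free cone*. We put $\dot z_0=0$ in the octants that lie in the free cone, and $\dot z_0=1$ in the others. The derivatives of $z_1,z_2,z_3$ vanish except as listed.

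   | Mode | $\dot y$ | Free cone | Output |
   |---|---|---|---|
   | $A_j$ | $e_{j+1}-2e_j$ | $y_j,\,y_{j+1}\ge0$ | |
   | $B_j$ | $3e_j-e_{j+1}$ | $y_j,\,y_{j+1}\le0$ | |
   | load | $e_1-e_2$ | $y_1\ge0\ge y_2$ | $\dot z_1=1$ |
   | collect | $-e_1$ | $y\ge0$ | $\dot z_2=1$ |
   | discard | $e_2$ | $\mathbb R^3$ | $\dot z_3=1$ |

   One may think of a positive and a negative quantity that move around three sites and cannot overtake each other. Each move divides the first by $2$ or the second by $3$.

   Condition (C1) holds because the data are constant. The velocities of the $A_j$ are linearly independent, and twice their sum plus the sum of the velocities of the $B_j$ is zero. Hence these six vectors positively span $\mathbb R^3$, which gives (C2).

   Write $v_0,\dots,v_3$ for the $z$-components of $v$, and put
   $$S=\{(v_2/v_1,\ v_3/v_1):v\in G(0),\ v_0=0,\ v_1>0\},\qquad\kappa=\log_23 .$$

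2. *Points of $S$.* Load for unit time, which leads from $y=0$ to $(1,-1,0)$. Apply $B_2,A_1,B_3,A_2,B_1,A_3$, each until the coordinate with its index is zero. This leads to $(1/8,-1/27,0)$. After $n$ such rounds, discard until $y_2=0$ and collect until $y_1=0$. Each mode is used in its closed free cone only, so $\dot z_0=0$ is admissible throughout. Hence
   $$(a,a^\kappa)\in S\qquad\text{for }a=8^{-n},\ n\ge0. \tag{13}$$

3. *A potential.* Let $0<\alpha\le1$, and let $y_j^+,y_j^-\ge0$ denote the positive and negative parts of $y_j$. On $R_j=\{y_j\ge0\ge y_{j+2}\}$ define
   $$\psi(y)=\sup_{t\ge0}\ \sum_{l=0}^2\Big(\alpha\min\{1,2^lt\}\,y_{j+l}^+-(2^lt)^\kappa\,y_{j+l}^-\Big). \tag{14}$$
   Put $\psi=\alpha(y_1+y_2+y_3)$ for $y\ge0$ and $\psi=0$ for $y\le0$. These five closed sets cover $\mathbb R^3$.

   The definitions agree on the overlaps. On $R_j\cap R_{j+1}$ we have $y_j=0$, and the two formulas differ only by the substitution $t\mapsto2t$. For $y\ge0$ the supremum in (14) is attained at $t=1$, and for $y\le0$ at $t=0$.

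   The supremum can always be restricted to $t\le1$. On each closed octant, $\psi$ is thus a supremum of linear functions with coefficients bounded by $4^\kappa=9$. So $\psi$ is homogeneous, and Lipschitz with constant $9$ in the $1$-norm.

4. *Rates of change.* In the free cone of a mode, we bound the rate of change of $\psi$ by the rates of these linear functions.
   - For $A_j$ the rate is $-\alpha$ or $\alpha(\min\{1,2t\}-2\min\{1,t\})$, so it is at most $0$.
   - For $B_j$ it is $0$ or $3(2t)^\kappa-(4t)^\kappa=0$.
   - For load it is $\alpha\min\{1,t\}-(2t)^\kappa$ or $\alpha\min\{1,2t\}-(4t)^\kappa$. Both are at most $\sup_{\tau\ge0}(\alpha\tau-\tau^\kappa)\le\alpha^{\kappa/(\kappa-1)}$.
   - For collect it is $-\alpha$, and for discard it is at most $9$.

   On a stratum outside the free cone, the rate is at most $36$ and $\dot z_0=1$. Therefore $-\psi$ is a potential with $\gamma=0$ for the inequality
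   $$\alpha v_2-\alpha^{\kappa/(\kappa-1)}v_1-9v_3-37v_0\le0 ,$$
   which holds on $G(0)$ by theorem 10. For $(a,b)\in S$ with $0<a\le1$, the choice $\alpha=(a/2)^{\kappa-1}$ gives
   $$b\ge a^\kappa/27 . \tag{15}$$

5. *Conclusion.* Suppose that $G(0)$ is semialgebraic. Then so is the function $\beta(a)=\inf\{b:(a,b)\in S\}$. Its domain contains all $8^{-n}$, and hence an interval $(0,a_0)$. By (15) it is positive there. By theorem 18, $\beta(a)\sim ca^q$ as $a\downarrow0$, with $c>0$ and $q$ rational. But (13) and (15) force $q=\log_23$, which is irrational. ∎

### 4.4 Rounding

For disjoint surfaces the binary control can be constructed from the weights in (12). Condition (C1) is not needed, so sliding may begin and end in any degenerate way.

**Theorem 13 (Rounding)**
*Let the surfaces be pairwise disjoint and the $f_{i,r}$ Lipschitz, with no continuous controls or path constraints. Let $x$ be a relaxed trajectory. Assume that, wherever $x$ meets a surface, each side has a mode with positive and a mode with negative normal velocity. Then there is a constant $C$ such that for every $N\ge1$ some binary trajectory $\bar x$, with the same initial value and at most $N$ switches of $w$, satisfies $\|\bar x-x\|_\infty\le C/N$.*

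**Proof.**

1. *Reduction.* Split $x$ into finitely many pieces, each lying inside one region or in one small chart with surface $y=0$. For each piece and small $h$, we construct a binary trajectory with $O(1/h)$ switches that follows the piece with error $O(h)$. It may start at any point within $O(h)$ of the initial point, and it takes additional time $O(h)$. Concatenating these trajectories and cutting off at $t_f$ proves the theorem.

   Inside a region we run each mode for its share of each cell of length $h$ and apply Gronwall's lemma, as in the Lipschitz theory.

   In a chart, each side has fixed modes with $\dot y\ge c$ and with $\dot y\le-c$, for some $c>0$. We call their use a *correction*. An initial correction of duration $O(h)$ gives $\bar y=y$.

2. *Cells.* Take a grid of size $h$, and split each cell at its first and last contact with the surface. In each new cell, $y$ either has no interior zero or vanishes at both ends. We will keep $\bar y=y$ at the ends of the cells.

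   Consider a cell of length $\ell\le h$. Let $e$ be the error in $z$ at its start, and put $\rho=\ell(h+|e|)$. Choose measurable weights as in (12). Off the surface only the weights $\alpha$ of the current side occur, and they are not subject to (12b). Let $A_i^\pm$ and $B_i^\pm$ be the integrals of $\alpha_i^\pm$ and $\beta_i^\pm$ over the cell. With the normal velocities frozen at the start of the cell,
   $$\sum_iA_i^+a_i^+=\Delta\max\{y,0\}+O(\rho),\qquad\sum_iA_i^-a_i^-=\Delta\min\{y,0\}+O(\rho),$$
   $$B_i^+a_i^++B_i^-a_i^-=O(\rho),$$
   where $\Delta$ is the increment over the cell. As long as $h+|e|$ is small, the construction below takes time at most $2\ell$. The actual velocities then differ from the frozen ones by $O(h+|e|)$.

3. *Blocks on one side.* Suppose that we have to go from $y_0\ge0$ to $y_1\ge0$, using given durations $\tau_i$ with $\sum\tau_i\le\ell$ and $\sum\tau_ia_i^+=y_1-y_0+O(\rho)$. First raise $\bar y$ by $C'\rho$ with a correction. Then run the modes with $a_i^+\ge0$, and after them the modes with $a_i^+<0$.

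   Without the correction, and with frozen velocities, the path would rise and then fall. It would thus stay above $\min\{y_0,y_1\}-O(\rho)$. So for large $C'$ the actual path stays on the positive side. A final correction of duration $O(\rho)$ leads to $y_1$. The negative side is symmetric. With $\tau_i=A_i^\pm$, this settles the cells without an interior zero.

4. *Cells that begin and end on the surface.* For each mode $i$ in turn, slide with that mode. Sliding with Filippov weights $\vartheta$ and $1-\vartheta$ uses up the budgets $B_i^+$ and $B_i^-$ at these rates. Stop, possibly at once, when one budget is exhausted or when the two actual normal velocities do not have strictly opposite signs.

   The remaining budgets still satisfy $\tilde B_i^+a_i^++\tilde B_i^-a_i^-=O(\rho)$. In both stopping cases each of the two terms is $O(\rho)$ by itself. Either one of them is zero, or they have the same sign up to an error $O(\rho)$. We can therefore finish the cell by one block on each side, from $0$ to $0$, with $\tau_i=A_i^\pm+\tilde B_i^\pm$.

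5. *Error.* In each cell, the field $f_{i,\pm}$ has been used with total weight $A_i^\pm+B_i^\pm$, apart from corrections of duration $O(\rho)$. The new error is thus at most $|e|+C''\ell(h+|e|)$. The discrete Gronwall inequality gives $e=O(h)$ throughout, which also justifies the smallness assumed in step 2. The total delay is $O(\sum\rho)=O(h)$, and each cell has a bounded number of switches. ∎

The order $1/N$ cannot be improved, as the approximation of $x\equiv0$ by $\dot x=\pm1$ shows.

## 5 Subway train operation and path constraints

Our results also identify situations in which the familiar relaxations can be kept.

**Corollary 14 (Exactness of the hull)**
*We have $G(x)=\operatorname{conv}F(x)\cap T(x)$ in each of the following cases.*

(a) *The point $x$ lies on exactly one surface, there are no continuous controls or path constraints, and every mode with $f_{i,+}(x)\ne f_{i,-}(x)$ has $a_i^+\ge0$ and $a_i^-\ge0$.*

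(b) *The $f_{i,r}$ do not depend on $r$, the active gradients are linearly independent, and all path constraints have the form $\sigma_j\ge0$.*

**Proof.** (a) Take a tangential convex combination of the $f_{i,\pm}(x)$. Let $P^\pm$ be the total normal velocity contributed by the terms on side $\pm$ that have $a_i^\pm\ge0$. All other terms belong to modes that are continuous at $x$, and together they contribute $-(P^++P^-)$. If this number is nonzero, redistribute the weight of each of these modes between the two sides in the ratio $P^+:P^-$. The velocity does not change, and (12b) now holds with $\beta=0$.

(b) Let $r$ arise from $s(x)$ by replacing all zeros with $+$. Then $F_r(x)=F(x)$, and (9) applies. ∎

The train model of [22, section 5] has three parallel switching surfaces. Only the two traction modes jump there, while coasting and braking are continuous. Suppose that, on both sides of each threshold, neither traction mode slows the train down, one of them accelerates it, and braking decelerates it. Then part (a) and theorem 13 apply. Every trajectory of the convexified model can be approximated with $N$ switches and error $O(1/N)$, however often it meets a threshold and however long it stays there. The end conditions and velocity limits hold up to the same error. Under these sign conditions, the lower bound remains maximal, in the tolerance sense of [22], without prescribing the order of the thresholds.

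Part (b) concerns path constraints that depend on the binary control. For independent gradients it confirms the usual relaxation, compare [18]. Theorem 7 adds approximations that satisfy the constraints exactly, and theorem 8 removes their residual under (C1) and (C2). If different modes are confined to opposite sides of the same surface, the hull can be too large and $G$ has to be used.

## 6 Summary

For MIOCPs with transversal or affine switching surfaces we have obtained the following.

- A convex relaxation whose trajectories are exactly the limits of binary trajectories with vanishing residual. No controllability is needed.
- The absence of an integer gap, for a free end point, under normal controllability and Lipschitz tangential velocity sets.
- For purely discrete controls, a finite linear formulation where at most two surfaces meet, and an example with three surfaces that has no semialgebraic formulation.
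- A rounding procedure of optimal order for disjoint surfaces, under the assumptions of theorem 13.

Several questions remain. For three or more surfaces, theorem 10 supplies valid inequalities that describe $G(x)$ completely, but an efficient way to generate them is missing. We have no bound on the number of switches when surfaces intersect. Finally, the constraints (11) apply only on the surfaces, and their discretization within a direct method has yet to be analyzed.

## 7 Appendix

We have used the following classical results.

**Theorem 15 (Vitali)**
*Let $A\subset\mathbb R$, and let a family of nondegenerate closed intervals be given such that each point of $A$ lies in arbitrarily short members. Then a countable disjoint subfamily covers $A$ up to a null set.*

**Theorem 16 (Baire)**
*A pointwise limit of a sequence of continuous maps from a complete metric space to a separable metric space is continuous at a dense set of points.*

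**Theorem 17 (Convex differential inclusions, see, e.g., [12])**
*Let $K(t,z)\subset\mathbb R^m$ be nonempty, compact, convex and uniformly bounded for $t\in[a,b]$ and $z\in\mathbb R^m$. Let $K$ be measurable in $t$ and have closed graph in $z$. Then $\dot z\in K(t,z)$ has a solution on $[a,b]$ for every initial value.*

**Theorem 18 (Tarski–Seidenberg and Puiseux, see, e.g., [8])**
*Sets defined from semialgebraic sets by first order formulas over the reals are semialgebraic. A positive semialgebraic function on $(0,a_0)$ is asymptotic to $ca^q$ as $a\downarrow0$, for some $c>0$ and some rational $q$.*
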